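# Bandit Swap Regret without Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation a player needs in order to learn a correlated equilibrium from its own payoffs. With $m$ actions and $T$ rounds, the known efficient algorithms with $\tilde O(m\sqrt T)$ swap regret solve for the stationary distribution of an $m\times m$ matrix in every round. The reinforcement procedure of Hart and Mas-Colell avoids this step, but its regret can exceed $T^{3/4}$. We propose SwapWalk, which replaces the stationary distribution by a short random walk from the previous action. Against an oblivious adversary, and in self-play with any constant number of players, it has swap regret $\tilde O(m\sqrt T)$ and takes **polylogarithmic time per round**. With $n$ players, the same regret takes $\tilde O(\sqrt n)$ time per round. The analysis compares the play with a process that is defined in hindsight and is exactly stationary. It needs no mixing assumption.

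## 1 Introduction

Agents in networks and markets often see nothing but their own payoffs. They can still reach an equilibrium: if each keeps its *swap regret* small, the empirical distribution of play approaches the set of correlated equilibria [4, 8, 11].

The standard way to keep swap regret small is the reduction of Blum and Mansour [4]. It runs one learner per action, stacks their recommendations into a stochastic matrix, and plays the stationary distribution of that matrix. Under bandit feedback, refinements of this reduction give regret $\tilde O(m\sqrt T)$ [13, 14]. The player receives one number per round and then spends $m^2$ or more operations on a fixed point. External regret, by comparison, needs only logarithmic time per round.

Whether the fixed point can be dropped is an old question.

- Hart and Mas-Colell designed regret matching [11] and its payoff-based version [12] to avoid it. Both converge in self-play, but the payoff-based version is far from the $\sqrt T$ rate.
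- Greenwald, Li and Schudy [10] and Mohri and Yang [18] substitute power iterations, which still take quadratic time.
- Li and Tewari [17] ask for a simple sampling-based procedure with small internal regret.

We consider the question under bandit feedback: *can a player keep the best known swap regret while doing only polylogarithmic work per round?*

We show that it can, against oblivious adversaries and in self-play with a constant number of players. The rule is simple. The player starts at its previous action, takes zero or one steps of the Markov chain according to a fair coin, and follows the learner at which it arrives. To our knowledge, no earlier bandit algorithm attains this regret in time sublinear in $m$. Appendix A compares the bounds.

One step does not bring a chain near stationarity. Moreover, the chain changes in every round, may mix very slowly, and affects the other players. Our way around this resembles that of Wei, Hong and Lu [21], who analyze a non-stationary opponent in a stochastic game. After a phase has ended, they build a stationary surrogate from the record of that phase. They relate it to the trajectory through a flow-balance identity, and they pay for its dependence on the future with a union bound.

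We also use a surrogate, built from the players' final counters. Their comparison passes through perturbation bounds and requires a bounded diameter, which our chains lack. We therefore design the learners' update so that flow balance holds as an exact identity, up to an explicit correction factor.

Several other ingredients are borrowed. Updating only one sampled learner is due to Ito [13]. The learners combine the log-barrier [7], geometric resampling [20] and implicit exploration [19]. Re-evaluating the probability during an update resembles the importance-aware updates of [16]. Spanning-tree weights are known to be invariant for walks with local memory [6, 15], and they appear in the analysis of fast full-information dynamics [1]. Walks of random length serve as approximate fixed points in [5, 22], where the length must grow with the desired accuracy. Our main theorem shows that, for SwapWalk in self-play, it need not grow.

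## 2 Preliminaries

**Games and Feedback.** There are $n\ge1$ players, each with action set $[m]$, where $m\ge2$. Smaller action sets can be padded with duplicates. In round $t$ the players simultaneously choose $\mathbf a_t=(a_t^1,\dots,a_t^n)$. Player $i$ observes only its own loss $\ell_t^i(\mathbf a_t)\in[0,1]$.

We fix a player $i$ and drop its superscript. Its loss vector is $v_t(k)=\ell_t^i(k,\mathbf a_t^{-i})$.

**Swap Regret.** Define
$$\mathrm{Reg}_T=\max_{\phi:[m]\to[m]}\ \sum_{t=1}^T\big(v_t(a_t)-v_t(\phi(a_t))\big).$$
Suppose the game is the same in every round and every player has $\mathrm{Reg}_T\le\varepsilon T$. Then, by definition, the empirical distribution of $\mathbf a_1,\dots,\mathbf a_T$ is an $\varepsilon$-correlated equilibrium.

**The Log-Barrier Distribution.** For $\eta>0$ and $x\in\mathbb R^m$, let
$$\Psi(x)=\min_{p\in\Delta_m}\Big\{\langle p,x\rangle+\frac1\eta\sum_k\log\frac1{mp_k}\Big\}.$$
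The minimizer is $q(x)=\nabla\Psi(x)$. Explicitly,
$$q_k(x)=\frac1{\eta\,(x_k-\lambda)},$$
where $\lambda<\min_kx_k$ makes the entries sum to one. For a table $L\in\mathbb Z^{m\times m}$, let $Q_L$ be the stochastic matrix whose $j$-th row is $q(L(j,\cdot))$.

**Notations.** We write $\mathcal F_t$ for everything that happens before round $t$, and $e_k$ for the $k$-th unit vector. Given $\delta\in(0,1)$, set
$$\iota=\log\frac{8mT}{\delta},\qquad \beta=\sqrt{\iota/T},\qquad \eta=m\beta,\qquad \Gamma=\sqrt{T\iota},\qquad B=e^{2\iota}.$$
Thus $\Gamma=\beta T=\iota/\beta$. We assume $\eta\le1/4$. Otherwise $T\le4m\Gamma$, and our regret bounds hold for any play. The symbol $\tilde O$ hides polylogarithmic factors.

## 3 Problem Settings and Results Overview

We use one of two assumptions on the source of the losses.

**Assumption 1.** The loss functions $\ell_t^l$, for $l\in[n]$ and $t\in[T]$, are fixed before play begins. All $n$ players run SwapWalk with the same inputs and independent randomness.

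**Assumption 2.** Given $\mathcal F_t$, the vector $v_t$ is independent of the random draws made by player $i$ in round $t$.

Assumption 1 includes self-play in any finite game, which is the setting of [11, 12]. It also allows changing games and noisy payoffs, since the noise can be drawn in advance. For $n=1$ it is the adversarial bandit problem with an oblivious adversary. Assumption 2 is weaker and permits any adaptive opponent.

### 3.1 Two Settings and Results Overview

SwapWalk has an integer parameter $s\ge1$, and its walks have fewer than $2s$ steps. A round takes $\tilde O(s)$ time (Theorem 7.1). Our main result is the following.

**Theorem 3.1.** *Under Assumption 1, for each player, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le\Big(14+\frac{12\sqrt n}{s}\Big)\,m\sqrt{T\iota}.$$

For constant $n$, the choice $s=1$ gives regret $\tilde O(m\sqrt T)$ in polylogarithmic time per round. For general $n$, the choice $s=\lceil\sqrt n\rceil$ removes $n$ from the regret. The dependence on $T$ is optimal up to the logarithm, because external regret alone is $\Omega(\sqrt{mT})$ in the worst case when $n=1$ [3].

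The same algorithm has a guarantee against adaptive opponents, but there it needs longer walks.

**Theorem 3.2.** *Under Assumption 2, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le12\,m\sqrt{T\iota}+\frac T{2s}.$$

## 4 The Random-Walk Swap Regret Algorithm (SwapWalk)

> **Algorithm 1: SwapWalk**
>
> **Input:** $m,T,\delta,s$.
>
> **Initialization:** $L=0\in\mathbb Z^{m\times m}$ and $a_0=1$.
>
> **For** $t=1,\dots,T$:
>
> 1. **Walk.** Draw $u_t$ uniformly from $\{0,\dots,2s-1\}$. From $a_{t-1}$, simulate $u_t$ steps of the chain $Q_L$. Call the endpoint $j_t$.
> 2. **Play.** Draw $a_t\sim Q_L(j_t,\cdot)$, play it, and observe $v_t(a_t)$.
> 3. **Penalize.** With probability $v_t(a_t)$, run the following loop. Add $1$ to $L(j_t,a_t)$. Then, using the updated table, stop with probability $\beta+(1-\beta)Q_L(j_t,a_t)$, and otherwise repeat.

Each row of $L$ is a bandit learner, and its entries estimate cumulative losses. Step 1 selects a learner without playing anything. Step 2 follows that learner. Step 3 changes a single counter, and its loop runs for roughly $1/(Q_L(j_t,a_t)+\beta)$ iterations, so it acts as an importance weight. Section 7 explains how to sample the outcome of the loop without running it.

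### 4.1 The Penalty Step

Fix a row $x\in\mathbb Z^m$ and an action $k$. For integers $g\ge0$, put
$$p_g=q_k(x+ge_k),\qquad h_g=\beta+(1-\beta)p_g.$$
If the loop runs, it adds a random amount $G\ge1$ with law
$$\Pr(G=g)=h_g\prod_{0<r<g}(1-h_r).$$

**Lemma 4.1.** *The following hold.*

*(a) The sequences $1/p_g$ and $1/h_g$ have increments in $[0,\eta]$.*

*(b) $\mathbb EG\le\min\{1/\beta,\ 2/p_0\}$.*

*(c) $\mathbb E(1-\beta)^{-G}\le1+\dfrac{\beta}{(1-\beta)(1-\eta)p_0}$.*

*(d) The variable $Y=\sum_{g=1}^Gp_g$ satisfies $\mathbb EY\ge1-2\beta/p_0$ and $\mathbb EY^2\le2$.*

The next lemma is the reason for re-evaluating the stopping probability inside the loop. Let $K_{k,v}(x,x')$ be the probability that Step 3 turns row $x$ into $x'$ when the action is $k$ and the loss is $v$. Let
$$b_k(x)=1-\beta+\frac{\beta}{q_k(x)}\ \ge1.$$

**Lemma 4.2 (Balance).** *For all $k\in[m]$, $v\in[0,1]$ and $x'\in\mathbb Z^m$,*
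$$\sum_{x\in\mathbb Z^m}q_k(x)\,K_{k,v}(x,x')\,\frac{b_k(x)}{b_k(x')}=q_k(x').$$

The right side does not depend on $v$. The players interact only through their losses, so this identity will let us separate them. Both lemmas are proved in Appendix C.

## 5 Analysis under Assumption 1

For a map $\phi$, we split the regret into two terms:
$$\sum_{t}\big(v_t(a_t)-v_t(\phi(a_t))\big)=\Lambda^{(1)}_\phi+\Lambda^{(2)}_\phi,\tag{1}$$
where
$$\Lambda^{(1)}_\phi=\sum_t\big(v_t(a_t)-v_t(\phi(j_t))\big),\qquad \Lambda^{(2)}_\phi=\sum_tU_t,\qquad U_t=v_t(\phi(j_t))-v_t(\phi(a_t)).$$
The first term adds up the external regrets of the rows. It is bounded in Appendix D.

**Lemma 5.1.** *Under Assumption 2, with probability at least $1-3\delta/8$, we have $\Lambda^{(1)}_\phi\le11m\Gamma$ for all $\phi$.*

The second term is the cost of omitting the fixed point. Let $L_t$ be the table at the start of round $t$, let $Q_t=Q_{L_t}$, and let $f_t(k)=\mathbb E[v_t(\phi(k))\mid\mathcal F_t]$. Averaging over $u_t$ gives
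$$\mathbb E[U_t\mid\mathcal F_t]=\frac1{2s}\sum_{u=0}^{2s-1}\big(Q_t^uf_t-Q_t^{u+1}f_t\big)(a_{t-1})=\frac1{2s}\big(f_t-Q_t^{2s}f_t\big)(a_{t-1}).\tag{2}$$
This would average to zero if $a_{t-1}$ were a fresh draw from the stationary distribution of $Q_t$. Given the past, however, $a_{t-1}$ is a fixed action. We will condition on the end of the play instead.

### 5.1 Bounding $\Lambda^{(2)}_\phi$

**The Hindsight Process.** For a table $L$ and $j\in[m]$, let
$$\tau_j(L)=\sum_{\mathcal T}\ \prod_{(k,k')\in\mathcal T}Q_L(k,k'),$$
where $\mathcal T$ ranges over the spanning trees on $[m]$ directed toward $j$. We use three facts.

- **(T1)** $\tau(L)Q_L=\tau(L)$. This is the Markov chain tree theorem [2].
- **(T2)** $\tau_j(L)$ does not depend on row $j$, because no edge leaves the root.
- **(T3)** $0<\tau_j(L)\le1$, because a tree picks one outgoing edge at each other vertex. Also $\tau_j(0)=m^{m-2}/m^{m-1}=1/m$, by Cayley's formula.

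Under Assumption 1, the joint state $X_t=(L_t^l,a_{t-1}^l)_{l\in[n]}$ is a time-inhomogeneous Markov chain. We regard it as defined on all integer tables. Give a state $X=(L^l,a^l)_l$ the weight
$$w(X)=\prod_l\tau_{a^l}(L^l).$$
Let $\xi_t$ be the product, over all players, of the ratios $b_k(x)/b_k(x')$ from Lemma 4.2 in round $t$.

A *history* $H$ consists of an arbitrary initial state $X_1$ and the outcomes of all draws in $T$ rounds. Let $\pi(H)$ be its probability given $X_1$. For a final state $X$, define the *hindsight law* on histories that end at $X$ by
$$\bar P_X(H)=\frac{w(X_1)}{w(X)}\ \pi(H)\prod_{t=1}^T\xi_t.\tag{3}$$
This law is used only in the analysis. Read backward from $X$, it moves each player by the time reversal of that player's stationary chain.

**A Test Statistic.** Write $u_t=c_ts+u_t'$, where $c_t$ is a fair bit and $u'_t$ is independent and uniform on $\{0,\dots,s-1\}$. Let $z_t$ be the position of player $i$'s walk after $c_ts$ steps. Define
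$$\bar f_t=\tfrac12\big(f_t+Q_t^sf_t\big),\qquad Z_t=(1-2c_t)\,\bar f_t(z_t)\in[-1,1].$$
Here $f_t$ is a function of $t$ and the other players' components of $X_t$, so $Z_t$ is defined on every history. In the real play, (2) gives
$$\mathbb E[Z_t\mid\mathcal F_t]=\tfrac14\big(f_t-Q_t^{2s}f_t\big)(a_{t-1})=\tfrac s2\,\mathbb E[U_t\mid\mathcal F_t].\tag{4}$$

In the hindsight process, $Z_t$ has no drift. The reason is that the position of a stationary chain carries no information about whether it has just taken $0$ steps or $s$ steps.

**Lemma 5.2.** *For every $X$, every $\phi$ and every $\theta\in[0,1/2]$,*
$$\sum_H\bar P_X(H)\prod_{t=1}^T(1+\theta Z_t)=1.$$
*In particular, $\bar P_X$ is a probability law.*

Returning to the real play has two costs: the corrections $\xi_t$, and a union bound over final states.

**Lemma 5.3.** *There is a fixed set $\mathcal X$ of at most $m^nB^{nm^2}$ states such that, with probability at least $1-\delta/4$,*
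$$X_{T+1}\in\mathcal X\qquad\text{and}\qquad\sum_t\log(1/\xi_t)\le(2nm^2+1)\iota.$$

These two lemmas give the bound on the second term.

**Lemma 5.4.** *With probability at least $1-\delta/2$, we have $\Lambda^{(2)}_\phi\le(3+12\sqrt n/s)\,m\Gamma$ for all $\phi$.*

Lemmas 5.2–5.4 are proved in Appendix E.

*Proof of Theorem 3.1.* Assumption 1 implies Assumption 2, so Lemma 5.1 applies. Insert Lemmas 5.1 and 5.4 into (1) and maximize over $\phi$. The failure probability is at most $7\delta/8$. ∎

## 6 Analysis under Assumption 2

An arbitrary opponent can make the loss depend on the player's state, and the proof of Lemma 5.2 then fails. We bound each round separately, by the telescoping argument of [5, 22].

*Proof of Theorem 3.2.* Equation (2) uses only Assumption 2, and it gives $\mathbb E[U_t\mid\mathcal F_t]\le1/(2s)$. Apply Lemma B.2 to each $\phi$ with failure probability $\delta/(8m^m)$. Since $\log(8m^m/\delta)\le m\iota$, we obtain
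$$\Lambda^{(2)}_\phi\le\frac T{2s}+\sqrt{2Tm\iota}\le\frac T{2s}+m\Gamma\qquad\text{for all }\phi.$$
Adding Lemma 5.1 completes the proof. ∎

## 7 Time Complexity

A direct implementation spends $\tilde O(m)$ time to normalize a row. We avoid this with a one-dimensional multipole expansion [9], and we sample the penalty by thinning. The state consists of integers, so numerical error only perturbs the transition probabilities slightly.

**Theorem 7.1.** *Let $\zeta\in(0,1)$. After $\tilde O(m^2)$ initialization, SwapWalk can be implemented in $s\cdot\mathrm{polylog}(msT/\zeta)$ time in every round. The implementation can be coupled to agree with Algorithm 1 for all $T$ rounds with probability at least $1-\zeta$.*

The proof is in Appendix F. Applying Theorems 3.1 and 7.1 to every player, with $s=\lceil\sqrt n\rceil$ and failure probabilities $\delta/(2n)$, gives the following.

**Corollary 7.2.** *In any fixed $n$-player game, with probability at least $1-\delta$, self-play yields an $\varepsilon$-correlated equilibrium after $\tilde O(m^2/\varepsilon^2)$ rounds. The players' total computation is $\tilde O(n^{3/2}m^2/\varepsilon^2)$.*

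For two players and fixed $\varepsilon$, the entire run takes nearly linear time in the size of the payoff matrices.

## 8 Open Problems

We obtain $\tilde O(m\sqrt T)$ regret in polylogarithmic time only under Assumption 1. Against an adaptive opponent, Theorem 3.2 needs $s$ of order $\sqrt T/m$, and we do not know whether polylogarithmic time is possible there. We also do not know whether the factor $\sqrt n$ is necessary.

Two further questions are the gap between the upper bound $m\sqrt T$ and the lower bound $\sqrt{mT}$, and the extension to stochastic games. In the latter, the losses fed to a learner depend on estimated values, so Assumption 1 does not hold.

## A Previous Bounds for Bandit Swap Regret

| Method | Opponents | Swap regret | Work per round |
|---|---|---|---|
| Blum and Mansour [4] | arbitrary | $\tilde O(m^{3/2}\sqrt T)$, pseudo-regret | stationary distribution |
| Ito [13] | arbitrary | $O(m\sqrt T)$, pseudo-regret | stationary distribution |
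| Jin et al. [14] | arbitrary | $\tilde O(m\sqrt T)$, high probability | stationary distribution |
| Hart and Mas-Colell [12] | self-play | $o(T)$, almost surely | $O(m)$ |
| Theorem 3.1, constant $n$ | oblivious or self-play | $\tilde O(m\sqrt T)$, high probability | polylogarithmic |

Pseudo-regret takes the maximum over $\phi$ outside the expectation. The procedure of [12] plays every action with probability $\Omega(t^{-\gamma})$, and its convergence theorem requires $\gamma<1/4$. In a game with a strictly dominated action, its regret is therefore $\Omega(T^{1-\gamma})$.

## B Inequalities

Let $(\mathcal G_t)$ be a filtration, let $V_t$ be $\mathcal G_{t+1}$-measurable, and let $\delta'\in(0,1)$.

**Lemma B.1.** *Suppose $\mathbb E[e^{V_t}\mid\mathcal G_t]\le e^{d_t}$, where $d_t$ is $\mathcal G_t$-measurable. Then, with probability at least $1-\delta'$,*
$$\sum_{t\le T}V_t\le\sum_{t\le T}d_t+\log(1/\delta').$$

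This is Markov's inequality for the supermartingale $\exp\sum(V_t-d_t)$.

**Lemma B.2 (Azuma–Hoeffding).** *If $|V_t|\le c$, then, with probability at least $1-\delta'$,*
$$\sum_{t\le T}\big(V_t-\mathbb E[V_t\mid\mathcal G_t]\big)\le c\sqrt{2T\log(1/\delta')}.$$

## C Proofs of Lemmas 4.1 and 4.2

*Proof of Lemma 4.1.* (a) Differentiating $\sum_rq_r(x)=1$ gives
$$\frac{\partial\lambda}{\partial x_k}=\frac{q_k^2}{\sum_rq_r^2}\in[0,1].$$
Hence $1/q_k=\eta(x_k-\lambda)$ has derivative in $[0,\eta]$ with respect to $x_k$. The function $h=\beta+(1-\beta)q_k$ satisfies $h\ge q_k$, so $0\le-\partial h/\partial x_k\le\eta q_k^2\le\eta h^2$. Thus $1/h$ also has derivative in $[0,\eta]$.

(b) Let $G'$ be defined like $G$, with $p_g$ in place of $h_g$. Since $\Pr(G'\ge g)=\Pr(G'=g)/p_g$, part (a) gives, for every $N$,
$$\mathbb E\min(G',N)=\sum_{g=1}^N\frac{\Pr(G'=g)}{p_g}\le\frac1{p_0}+\eta\,\mathbb E\min(G',N).$$
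Therefore $\mathbb EG'\le1/((1-\eta)p_0)\le2/p_0$. Because $1-h_g=(1-\beta)(1-p_g)$,
$$\Pr(G\ge g)=(1-\beta)^{g-1}\Pr(G'\ge g).\tag{5}$$
Summing over $g$ proves both bounds.

(c) Put $y=1/(1-\beta)$. By (5),
$$\mathbb Ey^G-1=(y-1)\sum_{g\ge1}y^{g-1}\Pr(G\ge g)=\frac\beta{1-\beta}\,\mathbb EG'.$$
Now use the bound on $\mathbb EG'$.

(d) Since $h_r\Pr(G\ge r)=\Pr(G=r)$, we have
$$\mathbb E\Big[\sum_{r=g}^Gh_r\ \Big|\ G\ge g\Big]=1$$
whenever the conditioning event has positive probability. Let $S=\sum_{g=1}^Gh_g$. Then $\mathbb ES=1$. Moreover,
$$S^2\le2\sum_{g=1}^Gh_g\sum_{r=g}^Gh_r,$$
so $\mathbb ES^2\le2\,\mathbb ES=2$. Finally, $S-\beta G\le Y\le S$, and (b) completes the proof. ∎

*Proof of Lemma 4.2.* With probability $1-v$ the row is unchanged. This contributes $(1-v)q_k(x')$.

Otherwise $x=x'-ge_k$ for some $g\ge1$. Write
$$h_{(r)}=\beta+(1-\beta)\,q_k(x'-re_k).$$
Then $q_k(x)b_k(x)=h_{(g)}$ and $h_{(0)}/b_k(x')=q_k(x')$. Also,
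$$K_{k,v}(x,x')=v\,h_{(0)}\prod_{0<r<g}(1-h_{(r)}).$$
These terms therefore contribute
$$v\,q_k(x')\sum_{g\ge1}h_{(g)}\prod_{0<r<g}(1-h_{(r)})=v\,q_k(x').$$
The last sum telescopes to $1$, since every $h_{(r)}\ge\beta$. ∎

## D Proof of Lemma 5.1

Let $\mathcal G_t$ be generated by $\mathcal F_t$, $j_t$ and $v_t$. Given $\mathcal G_t$, the action $a_t$ has law $Q_t(j_t,\cdot)$. Let $G_t$ and $Y_t$ be the variables of Lemma 4.1 in round $t$, both set to zero if the loop does not run.

**Size of the counters.** By Lemma 4.1(b),
$$\mathbb E\sum_tG_t\le T/\beta\le B\delta/8.\tag{6}$$
So, with probability at least $1-\delta/8$, all entries of $L_{T+1}$ lie in $[0,B]$.

**The player's loss.** Let $W_t=v_t(a_t)-Y_t\le1$. By Lemma 4.1(d),
$$\mathbb E[W_t\mid\mathcal G_t]\le\sum_kQ_t(j_t,k)\frac{2\beta}{Q_t(j_t,k)}=2m\beta,\qquad\mathbb E[W_t^2\mid\mathcal G_t]\le3.$$
Since $e^y\le1+y+y^2$ for $y\le1$, we get $\mathbb E[e^{\beta W_t}\mid\mathcal G_t]\le e^{(2m+3)\beta^2}$. By Lemma B.1, with probability at least $1-\delta/8$,
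$$\sum_tv_t(a_t)\le\sum_tY_t+(2m+4)\Gamma.\tag{7}$$

**The potential.** Because $q_k$ is nonincreasing in $x_k$,
$$\Psi(x+Ge_k)-\Psi(x)=\int_0^Gq_k(x+re_k)\,dr\ge\sum_{g=1}^Gp_g.$$
Since $\Psi(0)=0$, it follows that $\sum_tY_t\le\sum_j\Psi(L_{T+1}(j,\cdot))$.

For $x\in[0,B]^m$, substitute $p=(1-1/B)e_k+\mathbf 1/(mB)$ in the definition of $\Psi$. This gives $\Psi(x)\le x_k+1+(m/\eta)\log B$. Hence, for every $\phi$,
$$\sum_tY_t\le\sum_jL_{T+1}(j,\phi(j))+m+2m\Gamma.\tag{8}$$

**The comparator.** Let $D_t=G_t\mathbf 1\{a_t=\phi(j_t)\}$, so that $\sum_tD_t=\sum_jL_{T+1}(j,\phi(j))$. By Lemma 4.1(c),
$$\mathbb E\big[(1-\beta)^{-D_t}\mid\mathcal G_t\big]\le1+\frac{\beta\,v_t(\phi(j_t))}{(1-\beta)(1-\eta)}.$$
Apply Lemma B.1 to each $\phi$ with $\delta'=\delta/(8m^m)$. We have $-\log(1-\beta)\ge\beta$, and $\frac1{(1-\beta)(1-\eta)}\le1+2(\beta+\eta)$ because $\beta+\eta\le1/2$. So, with probability at least $1-\delta/8$, for all $\phi$,
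$$\sum_jL_{T+1}(j,\phi(j))\le\sum_tv_t(\phi(j_t))+2(m+1)\Gamma+m\Gamma.\tag{9}$$

Adding (7)–(9) gives $\Lambda^{(1)}_\phi\le(7m+6)\Gamma+m\le11m\Gamma$. ∎

## E Proofs of Lemmas 5.2, 5.3 and 5.4

*Proof of Lemma 5.2.* Place mass $w(X)$ on every state $X$. Move this mass through round $t$ according to the algorithm, multiplying it by $(1+\theta Z_t)\xi_t$. We claim that the resulting mass is again $w$. Applying the claim $T$ times and dividing by $w(X)$ proves the lemma.

All terms are nonnegative, so sums may be reordered. We split the round into three stages. Each stage uses fresh randomness and depends on the earlier ones only through the tables and the current positions.

*Stage 1: player $i$ takes its first $c_ts$ steps.* Fix all tables and the other players' positions. This fixes $\bar f_t$, which does not depend on player $i$'s position. Let $L$ be player $i$'s table. Apart from the other players' factors in $w$, the mass arriving at $z$ is
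$$\sum_{c\in\{0,1\}}\frac12\big(1+\theta(1-2c)\bar f_t(z)\big)\sum_a\tau_a(L)\,Q_L^{cs}(a,z).$$
By (T1), the inner sum is $\tau_z(L)$ for both values of $c$. The terms in $\theta$ cancel, and the mass remains $w$.

*Stage 2: all remaining steps of the walks.* The players move independently, and the tables do not change. By (T1), the mass remains $w$.

*Stage 3: playing and penalizing.* Fix the resulting tables $(L'^l)_l$ and the played profile $\mathbf a$. This fixes every loss $v^l=\ell_t^l(\mathbf a)$. Also fix the selected rows $(j^l)_l$.

Player $l$'s previous table differs from $L'^l$ only in row $j^l$. By (T2), its factor in $w$ is therefore $\tau_{j^l}(L'^l)$. Write $x'^l=L'^l(j^l,\cdot)$. The penalties are independent given $\mathbf a$, so the arriving mass is
$$\prod_l\ \tau_{j^l}(L'^l)\sum_xq_{a^l}(x)\,K_{a^l,v^l}(x,x'^l)\,\frac{b_{a^l}(x)}{b_{a^l}(x'^l)}.$$
By Lemma 4.2, this equals
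$$\prod_l\tau_{j^l}(L'^l)\,Q_{L'^l}(j^l,a^l).$$
Summing over $(j^l)_l$ and using (T1) gives $\prod_l\tau_{a^l}(L'^l)$. This is the weight $w$ of the new state. ∎

*Proof of Lemma 5.3.* Let $\mathcal X$ consist of the states whose $d=nm^2$ counters are nonnegative and sum to at most $nB$. The number of such counter vectors is
$$\binom{\lfloor nB\rfloor+d}{d}\le\big(e(1+B/m^2)\big)^d\le B^d.$$
There are $m^n$ action profiles. By (6) and Markov's inequality, $X_{T+1}\in\mathcal X$ with probability at least $1-\delta/8$.

Next, Lemma 4.1(a) and $b_k\ge1$ give
$$\frac{b_k(x+Ge_k)}{b_k(x)}\le1+\beta\eta G.$$
Condition on $\mathcal F_t$, the selected rows and $\mathbf a_t$. The penalties are then independent, so Lemma 4.1(b) bounds the conditional mean of $1/\xi_t$ by
$$\prod_l\Big(1+\frac{2\beta\eta}{Q_t^l(j_t^l,a_t^l)}\Big).$$
Averaging over the independent actions gives
$$\mathbb E[1/\xi_t\mid\mathcal F_t]\le(1+2m\beta\eta)^n\le e^{2nm^2\iota/T}.$$
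Apply Lemma B.1 with $\delta'=\delta/8$. ∎

*Proof of Lemma 5.4.* Let $\theta=3\sqrt n\,m\beta$. We first show that, with probability at least $1-3\delta/8$,
$$\sum_tZ_t\le2\theta T=6\sqrt n\,m\Gamma\qquad\text{for all }\phi.\tag{10}$$
This is immediate if $\theta>1/2$, so assume $\theta\le1/2$.

By (T3), the real initial state has weight $m^{-n}$, and every state has weight at most $1$. By (3), every real history $H$ that ends at $X$ therefore satisfies
$$\pi(H)\prod_t\xi_t\le m^n\bar P_X(H).$$
Use Lemma 5.2 and sum over $X\in\mathcal X$ to obtain
$$\mathbb E\Big[\mathbf 1\{X_{T+1}\in\mathcal X\}\prod_t(1+\theta Z_t)\,\xi_t\Big]\le m^{2n}B^{nm^2}.$$
Apply Markov's inequality to each $\phi$ with failure probability $\delta/(8m^m)$, and intersect with the event of Lemma 5.3. With probability at least $1-3\delta/8$, for all $\phi$,
$$\sum_t\log(1+\theta Z_t)\le(2n+2nm^2+m)\iota+(2nm^2+1)\iota\le9nm^2\iota=\theta^2T.$$
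Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, this proves (10).

By (4), the variables $U_t-\frac2sZ_t$ are martingale differences, and they are bounded by $3$. By Lemma B.2 and a union bound, with probability at least $1-\delta/8$, for all $\phi$,
$$\sum_tU_t\le\frac2s\sum_tZ_t+3\sqrt{2Tm\iota}.$$
Insert (10) and use $\sqrt{2m}\le m$. ∎

## F Proof of Theorem 7.1

Let $N$ be the smallest power of two above $4T/(\beta\zeta)$. By Lemma 4.1(b), all counters stay below $N$ with probability at least $1-\zeta/4$. The implementation may act arbitrarily otherwise. Let $P=C\log(msT/\zeta)$, rounded up, for a large constant $C$. Put $\epsilon=2^{-P}$.

**Data structure.** For each row $x$, keep the binary tree of those dyadic intervals $I=[\alpha,\omega]\subseteq\{0,\dots,N-1\}$ that contain some $x_k$. At $I$, store the integers
$$M_{I,r}=\sum_{k:x_k\in I}(\omega-x_k)^r,\qquad0\le r<P.$$
Each leaf also keeps an array of its actions. Changing one counter takes $O(P\log N)$ operations on integers of polylogarithmic length.

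**Normalization.** Fix $\lambda<\min_kx_k$. Call a stored interval *far* if $\omega-\alpha\le\alpha-\lambda$. Every stored leaf is far. A stored interval of size $2^d$ that is not far has $|\alpha-\lambda|<2^d$, so there are at most two of them on each level. Descending from the root therefore partitions the actions among $O(\log N)$ far intervals.

On a far interval, $0\le\omega-x_k\le(\omega-\lambda)/2$. Hence the series
$$\sum_{k:x_k\in I}\frac1{x_k-\lambda}=\sum_{r\ge0}\frac{M_{I,r}}{(\omega-\lambda)^{r+1}},$$
truncated after $P$ terms, has relative error at most $\epsilon$. We can thus evaluate
$$F(\lambda)=\sum_k\frac1{\eta(x_k-\lambda)}$$
to relative error $O(\epsilon)$ in polylogarithmic time.

The root of $F=1$ lies in $[\min_kx_k-m/\eta,\ \min_kx_k-1/\eta]$, and $0<F'\le\eta m$ on this interval. So $O(\log(m/\epsilon))$ bisection steps find $\tilde\lambda$ with $|F(\tilde\lambda)-1|=O(\epsilon)$. All terms of $F$ move in the same direction as $\lambda$ changes. Their values at $\tilde\lambda$ are therefore within $O(\epsilon)$ of $q(x)$ in $\ell_1$ norm.

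**Drawing from a row.** Choose a far interval with probability proportional to $M_{I,0}/(\alpha-\tilde\lambda)$. Choose a uniform action $k$ in it by descending the tree according to the counts. Accept $k$ with probability
$$\frac{\alpha-\tilde\lambda}{x_k-\tilde\lambda}\ge\frac12,$$
and otherwise repeat. The accepted action has probability proportional to $1/(x_k-\tilde\lambda)$. Steps 1 and 2 need at most $2s$ such draws.

**Drawing the penalty.** The sequence $h_g$ is nonincreasing, so $G$ can be drawn by thinning. Start at $g=0$ and draw a geometric variable $D\ge1$ with success probability $h_g$. Output $g+D$ with probability $h_{g+D}/h_g$. Otherwise, replace $g$ by $g+D$ and repeat.

Each trial needs one counter change and one normalization. By Lemma 4.1(a) and Jensen's inequality, it succeeds with probability at least
$$\mathbb E\frac1{1+\eta h_gD}\ge\frac1{1+\eta}\ge\frac12.$$

**Total error.** Cap each rejection or thinning loop at $P$ trials. With $C$ large, the probability that any cap is reached is at most $\zeta/4$. Since $h_g\ge\beta$, each trial can be carried out with $O(P)$-bit precision to total variation error $O(\epsilon/\beta)$. There are $O(sTP)$ trials, so their errors sum to at most $\zeta/2$. Coupling the trials one at a time proves the theorem. ∎
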